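\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ceiling}[1]{\lceil #1 \rceil}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}

\begin{document}

\begin{frontmatter}

\title{Preemptive Multitasking Scheduling with Unannounced Routine Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In multitasking scheduling with shared processing, routine jobs occupy part of the capacity of a machine, and the fraction left for the primary jobs is called the sharing ratio. Fu, Huo and Zhao (Naval Research Logistics 2024) studied $m$ parallel machines, $m_1$ of which always have sharing ratio at least $e_0$, assuming that all routine jobs are known in advance. We ask how much this knowledge is worth for the total completion time. We assume that $m\ge2$, and that the primary jobs are known and available at time 0 and can be preempted and moved between machines at no cost.

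If routine jobs are unannounced and $m_1=1$, we show that the best competitive ratio is $\Theta(\sqrt{m/e_0})$, whereas the shortest and the longest remaining processing time rules both have ratio $\Omega(m/e_0)$. For general $m_1$ we determine the best ratio up to a factor $O(\log^3(2\min\{m,1/e_0\}))$. If the sharing ratios are announced $\lambda p_{\max}$ time units ahead, where $\lambda\ge1$ and $p_{\max}$ is the largest processing time, then the best ratio, with no limit on running time, is $\Theta(1+\sqrt{m/(m_1e_0\lambda)})$ for every $m_1$. Our algorithms are deterministic, and these lower bounds hold for randomized algorithms.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A service team seldom gives all of its time to its primary jobs. Meetings, maintenance and breaks call some members away while the others keep working. Hall, Leung and Li \cite{hll16} modeled such a team as a machine whose capacity is shared between primary jobs and routine jobs. Fu, Huo and Zhao \cite{fhz24} extended the model to several teams. They showed that the total completion time cannot be approximated in general unless $P=NP$, and that it can be approximated once some teams guarantee a minimum capacity to the primary jobs.

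In \cite{fhz24}, the whole calendar of routine jobs is available before the primary jobs are scheduled. But the calendar is managed separately, and the scheduler may learn of a repair or a meeting only shortly before it starts. How much is lost when the routine jobs are not announced, and how much notice is needed to recover the loss?

If a job has to stay with the team that starts it, the answer is easy: a team without a guarantee cannot be trusted with any job (Observation~\ref{obs:nohand}). We therefore let the scheduler react, by interrupting a job and handing it over to another team. The scheduler then faces a dilemma. If it works on the long jobs and capacity drops, many short jobs are kept waiting. If it works on the short jobs and many teams become free for a brief period, the few long jobs cannot keep these teams busy, and they may still be unfinished when capacity drops. In this paper we determine how well one can guard against both events.

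\subsection{Problem Definition}

There are $m$ machines $M_1,\ldots,M_m$ and $n$ primary jobs, all available at time 0, with processing times $p_{\max}=p_1\ge\cdots\ge p_n>0$. At time $t$, machine $M_i$ processes primary work at the rate $e_i(t)\in[0,1]$, its \emph{sharing ratio}. The functions $e_i$ are right-continuous and piecewise constant, with a finite total number $\tilde n$ of changes. The first $m_1\ge1$ machines are \emph{reliable}: $e_i(t)\ge e_0>0$ for all $t$ and all $i\le m_1$. We write
\[
B=\frac{m}{m_1e_0}.
\]
In \cite{fhz24} the ratios are positive. Our algorithms also allow zero ratios, and our lower bounds do not need them.

At any time a machine processes at most one job, and a job is on at most one machine. A job may be interrupted and resumed on any machine at no cost. We call this a \emph{hand-over}, and a schedule may contain finitely many of them. The objective is the total completion time $\sum C_j$, which we also call the cost.

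An online algorithm knows $m$, $m_1$, $e_0$ and all processing times. An algorithm \emph{without notice} knows at time $t$ the sharing ratios on $[0,t]$. An algorithm \emph{with notice $\lambda$} knows them on $[0,t+\lambda p_{\max}]$. An algorithm is $c$-competitive if, on every instance, its cost is at most $c$ times that of every schedule made with full knowledge of the ratios. For a randomized algorithm we take the expected cost on an instance fixed in advance. Constants hidden in asymptotic notation are absolute unless stated otherwise.

\subsection{Literature Review}

For known sharing ratios and no hand-overs, Fu, Huo and Zhao \cite{fhz24} gave the approximation ratio $\ceiling{m/m_1}/e_0=\Theta(B)$ for a variant of the SPT (Shortest Processing Time) rule. They also gave an approximation scheme for fixed $m$ and $m_1\ge m-1$, and a streaming scheme for $m_1=m$ in \cite{fhz22}.

On identical machines, preemption does not reduce the total completion time \cite{m59}. On machines with different constant speeds, it is optimal to run the jobs with the shortest remaining processing times on the fastest machines (the SRPT rule); see \cite[Chapter 8]{ls20}. Leung and Pinedo \cite{lp04} showed that this rule remains optimal under certain patterns of breakdowns. For the makespan, the optimal rule is the opposite one, the level rule of Horvath, Lam and Sethi \cite{hls77}.

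The closest earlier work concerns unexpected breakdowns, that is, ratios in $\{0,1\}$. Albers and Schmidt \cite{as01} showed that an online preemptive algorithm can come arbitrarily close to the optimal makespan if at least one machine is available at all times. For the total completion time, Diedrich and Schwarz \cite{ds07} proved a constant lower bound on the competitive ratio and gave a condition on the failures under which SRPT is optimal; see also Schwarz \cite{s08} for changing speeds. We are not aware of earlier matching upper and lower bounds for this objective on parallel machines, even for ratios in $\{0,1\}$.

For a single machine of unknown varying speed, Epstein et al.\ \cite{elm12} gave a 4-competitive job sequence for the total weighted completion time. Buchem, Megow and Weber \cite{bmw26} obtained constant ratios for the total completion time on parallel machines when the jobs must be grouped before the speeds are revealed. In their model the speeds do not change during processing.

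\subsection{New Contribution}

Throughout this summary $m\ge2$. Without notice, we give a deterministic algorithm with competitive ratio $O(\Psi)$, where
\[
\Psi=\min\left\{\sqrt{m/e_0},\ \sqrt{B}+1/e_0\right\}.
\]
We prove the lower bounds $\Omega(\sqrt B)$ and $\Omega(\Psi/\log^3(2\mu))$ for randomized algorithms, where $\mu=\min\{m,1/e_0\}$. In particular, the best ratio is $\Theta(\sqrt B)$ if $m_1=1$, and also if $e_0=1$, which includes the model of breakdowns with $m_1$ machines that never fail. In comparison, SRPT, the level rule, and all deterministic algorithms without hand-overs have ratio $\Omega(B)$.

With notice $\lambda\ge1$, we show that the best competitive ratio is
\[
\Theta\left(1+\sqrt{B/\lambda}\right)
\]
for all $m_1$ and $e_0$. Thus notice of order $B$ is necessary and sufficient for a constant ratio. The algorithm uses the notice only at time 0. We do not claim that it runs in polynomial time.

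Together, the results show that the value of reliable machines depends on notice. Suppose that $m\le e_0^{-(1-\delta)}$ for a fixed $\delta\in(0,1)$. Without notice, the best ratio has order $\sqrt{m/e_0}$ whether one machine or every machine is reliable. With notice $\lambda=1$, it has order $\sqrt{m/e_0}$ in the first case and $\sqrt{1/e_0}$ in the second.

\medskip
Section 2 treats scheduling without notice, and Section 3 treats scheduling with notice. Section 4 lists the questions that remain.

\section{Scheduling without Advance Notice}

\subsection{Lower Bounds}

We begin with the reason for allowing hand-overs.

\begin{observation}\label{obs:nohand}
Let $m\ge2$. A deterministic algorithm without notice that keeps every job on the machine where it starts has competitive ratio at least $B/4$.
\end{observation}

\begin{proof}
If $m<2m_1$, take one unit job and let all ratios be 1. Just after the job starts, lower the ratio of its machine to $e_0$. This forces a ratio arbitrarily close to $1/e_0>B/2$.

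If $m\ge2m_1$, take $m$ unit jobs, with ratio $e_0$ on the reliable machines and 1 on the others. If the algorithm uses only reliable machines, its cost is at least $\sum_{j\le m}j/(m_1e_0)\ge mB/2$, while the optimum is at most $2m$. Otherwise, just after it first starts a job on another machine, make the ratio of that machine arbitrarily small. Its cost becomes arbitrarily large, while the optimum stays bounded.
\end{proof}

From now on hand-overs are allowed. We prove the next bound with notice, so that it serves Section 3 as well.

\begin{theorem}\label{thm:lb1}
Let $m\ge2$ and $\lambda\ge1$. Every randomized algorithm with notice $\lambda$ has competitive ratio $\Omega(\sqrt{B/\lambda})$, even against the best schedule without hand-overs. In particular, the ratio is $\Omega(\sqrt B)$ without notice.
\end{theorem}

\begin{proof}
We may assume that $B\ge48\lambda$. Let $E=m_1e_0$ and $k=\floor{m/2}$. Then $k/E\ge B/3$ and $E\lambda\le k/16$. A \emph{fast} machine has ratio 1. A \emph{slow} machine has ratio $e_0$ if it is reliable, and an arbitrary fixed ratio in $[0,E/m]$ otherwise. The slow machines have total ratio at most $2E$.

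Let $s$ be an integer with $1\le s\le B$. There are $k$ long jobs of length 2 and $ks$ short jobs of length $1/s$. Let $\tau=1+2\lambda$. In Scenario I, machines $M_1,\ldots,M_k$ are fast during $[0,1)$. In Scenario II, in addition, $M_1,\ldots,M_{2k}$ are fast during $[\tau,\tau+1)$. In all other cases the machines are slow. The algorithm cannot distinguish the scenarios before time 1. Let $w$ be the work it has done on the long jobs by that time.

\smallskip\noindent{\bf Case 1.} $w>k/2$. Consider Scenario I. By time 1 the short jobs have received at most $k+2E-w\le3k/4$ units of work. In the next $k/(16E)$ time units they receive at most $k/8$ more, so at least $ks/8$ of them remain unfinished. The cost is at least $k^2s/(128E)\ge ksB/384$.

Offline, we put $s$ short jobs on each of $M_1,\ldots,M_k$, and then at most $\ceiling{k/m_1}\le m/m_1$ long jobs on each reliable machine. This costs at most $ks+k(1+2B)\le4kB$. The ratio is at least $s/1536$.

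\smallskip\noindent{\bf Case 2.} $w\le k/2$. Consider Scenario II. The long jobs receive at most $4E\lambda\le k/4$ units of work during $[1,\tau)$. They receive at most $k$ units during $[\tau,\tau+1)$, because there are only $k$ of them. After another $k/(16E)$ time units, at least $k/8$ units of their work remain, so at least $k/16$ of them are unfinished. The cost is at least $k^2/(256E)\ge kB/768$.

Offline, we put one long job on each of $M_1,\ldots,M_k$ and $s$ short jobs on each of $M_{k+1},\ldots,M_{2k}$. All jobs finish by $\tau+1\le4\lambda$, so this costs at most $8ks\lambda$. The ratio is at least $B/(6144s\lambda)$.

\smallskip
One of the cases has probability at least $1/2$. Taking $s=\ceiling{\sqrt{B/\lambda}}$ proves the theorem.
\end{proof}

If $e_0=1$, all ratios in this proof can be chosen from $\{0,1\}$.

When many machines are reliable, there is a stronger construction. It poses the dilemma repeatedly, to ever smaller groups of ever longer jobs.

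\begin{lemma}\label{lem:chain}
Let $s,L\ge1$ and $\rho\ge\max\{2,L\}$ be integers with $3\rho^{L-1}\le m$, and let $\Gamma=s+\rho L$. Even if $m_1=m$, every randomized algorithm without notice has competitive ratio
$\Omega(\min\{s\rho^{L-1},\,1/(e_0L\Gamma)\})$.
\end{lemma}

\begin{proof}
We may assume that $e_0\le1/\Gamma$. A fast machine has ratio 1 and a slow machine has ratio $e_0$. Machines are slow unless stated otherwise. Let $U_L=1$ and $t_L=0$, and for $i=L-1,\ldots,0$ let
\[
U_i=2\left(1+\tfrac1\rho\right)^{L-1-i},\qquad
t_i=t_{i+1}+\frac{U_{i+1}}{\rho^i},\qquad
b_i=\frac{U_i-U_{i+1}}{\rho^i}.
\]
Since $\rho\ge L$, we have $U_i<6$, and so $t_i+b_i\le18/\rho^i$. Also $t_i+b_i\le t_{i-1}$ for $1\le i<L$. We call $[t_{i+1},t_i)$ phase $i$, so the phases occur in decreasing order of index.

For $0\le i<L$, group $G_i$ consists of $\rho^i$ jobs of length $t_i+b_i$, each of which owns one machine. Group $G_L$ consists of $s\rho^{L-1}$ equal jobs of total length 1, and it owns $\rho^{L-1}$ further machines. At most $3\rho^{L-1}$ machines are owned. For every $i<L$, the number of machines of $G_{i+1}$ times $b_i$ equals $U_{i+1}$.

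In Scenario I, the machines of $G_i$ are fast during $[0,t_i)$ for each $i<L$, and the machine of $G_0$ has ratio $1/\Gamma$ from time $t_0$ on. For $0\le i<L$, Scenario II$_i$ agrees with Scenario I before $t_i$. After that, the machine of each job $j\in J_i=G_0\cup\cdots\cup G_i$ stays fast until time $p_j$, and the machines of $G_{i+1}$ are fast during $[t_i,t_i+b_i)$.

We first show that every scenario has a schedule of cost at most $24\Gamma$. In Scenario I, run each job of $G_i$, $i<L$, on its own machine until $t_{i+1}$. This leaves $U_i$ units of work in $G_i$. In phase $i$, the machines of $G_i$ divide the jobs of $G_{i+1}$ equally and finish them. The job of $G_0$ is finished by $t_0+6\Gamma$. In Scenario II$_i$, follow the same schedule until $t_{i+1}$, then leave the jobs of $J_i$ on their own machines, and finish $G_{i+1}$ on its own machines during $[t_i,t_i+b_i)$. In all scenarios, each group $G_{h+1}$ is finished by $t_h+b_h\le18/\rho^h$. Hence the cost is at most $18s+18\rho(L-1)+18+6\Gamma\le24\Gamma$.

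Let $w_i$ be the work that the algorithm does on $G_L$ with fast machines in phase $i$. It has the same distribution in Scenarios I and II$_i$. In Scenario II$_i$, at any time $t$, at most $|\{j\in J_i:p_j>t\}|$ fast machines work on $J_i$. Indeed, this number is $|J_i|$ before $t_i+b_i$, and afterwards it is the number of fast machines. In phase $i$ exactly $|J_i|$ machines are fast. So the fast machines do at most $\sum_{j\in J_i}p_j-w_i$ units of work on $J_i$. The rest is done at rate $e_0$, and the cost is at least $w_i/e_0$. If $\mathbb E[\sum_iw_i]\ge1/8$, some Scenario II$_i$ therefore gives a ratio of at least $1/(192e_0L\Gamma)$.

Otherwise $\sum_iw_i\le1/4$ with probability at least $1/2$. In that event, consider Scenario I at time $t_0+\Gamma/4$. The machine of ratio $1/\Gamma$ has added at most $1/4$ to the work done on $G_L$. If the slow machines have added at least $1/4$, the cost is at least $1/(4e_0)$. If not, at least a quarter of the jobs of $G_L$ are unfinished, and the cost is at least $s\rho^{L-1}\Gamma/16$. Dividing by $24\Gamma$ completes the proof.
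\end{proof}

\begin{theorem}\label{thm:lb2}
Let $m\ge2$ and $\mu=\min\{m,1/e_0\}$. For every $m_1$, every randomized algorithm without notice has competitive ratio $\Omega(\sqrt{\mu/e_0}/\log^3(2\mu))$. If $m\le e_0^{-(1-\delta)}$ for some $\delta\in(0,1)$, the ratio is $\Omega(\sqrt{m/e_0})$, with a constant depending only on $\delta$.
\end{theorem}

\begin{proof}
Since $B\ge1/e_0$, Theorem~\ref{thm:lb1} gives both statements when $\mu$ is bounded. So assume that $\mu\ge3$, and let $s=\ceiling{(\mu e_0)^{-1/2}}\le2(\mu e_0)^{-1/2}$.

For the first statement, let $\rho=\ceiling{\log_2\mu}$, and let $L$ be the largest integer with $3\rho^{L-1}\le\mu$. Then $L\le\rho$, $\rho^{L-1}>\mu/(3\rho)$ and $\Gamma\le2s\rho^2$. Both terms in Lemma~\ref{lem:chain} are at least $\sqrt{\mu/e_0}/(4\rho^3)$.

For the second, we have $\mu=m$ and $s\ge m^{\delta/2}$. Let $L=1+\ceiling{2/\delta}$ and $\rho=\floor{(m/3)^{1/(L-1)}}\le s$. If $m$ is large in terms of $\delta$, then $\rho\ge L$, $\rho^{L-1}\ge m/(3\cdot2^{L-1})$ and $\Gamma\le(L+1)s$. Both terms in Lemma~\ref{lem:chain} are then at least $\sqrt{m/e_0}$ times a constant depending on $\delta$.
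\end{proof}

\subsection{Online Algorithms}

\subsubsection{Preliminary}

For a vector $x\ge0$, let $x(J)=\sum_{j\in J}x_j$, let $|x|$ be the sum of all entries, and let $f_k(x)$ be the sum of the $k$ largest entries.

A \emph{polymatroid} is a set $\{y\ge0:y(J)\le\varphi(J)\text{ for all }J\}$, where the rank function $\varphi$ is nondecreasing and submodular with $\varphi(\emptyset)=0$. We use the following standard properties; see \cite[Chapter 44]{s03}.
\begin{enumerate}
\item[(P1)] Every vertex is obtained by ordering some of the elements, giving each its marginal rank, and giving 0 to the others.
\item[(P2)] For a member $y$, the \emph{tight} sets, those with $y(J)=\varphi(J)$, are closed under union.
\item[(P3)] For every vector $c\ge0$, all maximal members $y\le c$ have the same sum.
\item[(P4)] The Minkowski sum of polymatroids is the polymatroid whose rank function is the sum of their rank functions.
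\end{enumerate}

Let $W_k(t)$ be the sum of the $k$ largest sharing ratios at time $t$, with $W_k=W_m$ for $k>m$. Note that $W_k(t)\ge e_0\min\{k,m_1\}$. A vector $r\ge0$ of processing rates is \emph{admissible} at time $t$ if $r(J)\le W_{|J|}(t)$ for every set $J$ of jobs. The admissible vectors form a polymatroid. A \emph{fluid schedule} processes the jobs at admissible rates that change finitely often. Every schedule is a fluid schedule. The next lemma gives the converse, up to a small error, by the usual device of time slicing.

\begin{lemma}\label{lem:fluid}
For every $\epsilon>0$, an online algorithm that produces fluid schedules can be converted into one that produces schedules, uses the same information, and has cost larger by at most $\epsilon p_1$.
\end{lemma}

\begin{proof}
By (P1), an admissible vector is a convex combination of assignments of jobs to distinct machines. Let $\eta=\epsilon e_0p_1/n^2$. In the $a$-th interval of constant rates and ratios, cycle through these assignments in the right proportions, with period $\eta2^{-a}$. Only the last cycle of an interval can be incomplete. So, at any time, the work offered to a job is at least its fluid work minus $\eta$.

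Call a job \emph{late} if it is finished in the fluid schedule but not in the actual one. Whenever there are late jobs, $M_1$ leaves the cycle and serves them in the order in which they became late. If job $j$ has lost $o_j$ units of work for this reason, it becomes late with at most $\eta+o_j$ units remaining. Since $\sum_jo_j$ is at most the work already done on late jobs, the outstanding late work never exceeds $n\eta$. Each job is therefore delayed by at most $n\eta/e_0$.
\end{proof}

From now on we design fluid schedules. We compare them with an arbitrary fixed fluid schedule $S^*$ of cost $F^*$. Let $x^*(t)$ be its vector of remaining processing times. Let $N^*(t)$ and $N(t)$ be the numbers of unfinished jobs in $S^*$ and in the schedule of our algorithm.

\begin{enumerate}
\item[] {\bf Fact 1:} The two costs are $\int_0^\infty N^*(t)\,dt$ and $\int_0^\infty N(t)\,dt$. Moreover, $F^*\ge\sum_jp_j$.
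\item[] {\bf Fact 2:} We may assume that $x^*_1(t)\ge\cdots\ge x^*_n(t)$ for all $t$, so that the completion times in $S^*$ satisfy $C_1^*\ge\cdots\ge C^*_n$.
\end{enumerate}
For Fact 2, sort $x^*(t)$ at every time. This only permutes the rates, and it does not change $N^*(t)$. We put $C_j^*=0$ for $j>n$.

\subsubsection{SRPT and the Level Rule}

The \emph{level rule} \cite{hls77} lists the unfinished jobs in nonincreasing order of remaining processing time. Jobs with equal remaining times form a block. A block in positions $a,\ldots,b$ shares the rate $W_b(t)-W_{a-1}(t)$ equally. The order of the jobs never changes, and blocks can merge but never split. The rule needs no notice. We use its classical optimality in the following form.

\begin{lemma}\label{lem:level}
From time $t_0$ on, let the remaining times $z(t)$ follow the level rule, and let $x(t)$ follow any fluid schedule. Let $\Delta\ge0$. If $f_k(z(t))\le f_k(x(t))+\Delta$ holds for all $k$ at $t=t_0$, then it holds for all $k$ and all $t\ge t_0$.
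\end{lemma}

\begin{proof}
Index $z$ in sorted order and put $z_{n+1}=0$. If $k=0$ or $z_k(t)>z_{k+1}(t)$, the first $k$ jobs have had total rate $W_k$ throughout $[t_0,t)$. Since $f_k(x)$ cannot decrease faster than this, the inequality holds for such $k$. Between two consecutive such indices, $f_k(z(t))$ is linear in $k$ and $f_k(x(t))$ is concave. After the last one, $f_k(z(t))$ is constant and $f_k(x(t))$ is nondecreasing.
\end{proof}

Thus the level rule maximizes the work done by every time, and it minimizes the makespan without any notice. For the total completion time, both classical rules are far from the lower bound.

\begin{observation}\label{obs:rules}
For $m\ge2$, both SRPT and the level rule have competitive ratio $\Omega(B)$.
\end{observation}

\begin{proof}
Use the proof of Theorem~\ref{thm:lb1} with $\lambda=1$. For $s=1$, SRPT has $w\le2E$ and falls into Case 2. For $s=\floor B$, the level rule has $w=k$ and falls into Case 1.
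\end{proof}

\subsubsection{A Modified Level Rule}

Our algorithm simulates the level rule, and gives the capacity meant for a few of the longest jobs to the short jobs. The simulation is not told about this. As a result, the work that a long job loses stays with that job. If the level rule were applied to the true remaining times, it could spread the loss over many jobs and delay all of them.

\medskip
\noindent{\bf Algorithm 1}

\smallskip
\noindent{\bf Input:} The jobs, a real parameter $R\ge2$, and the sharing ratios as they occur.

\noindent{\bf Output:} A fluid schedule.

\noindent{\bf Steps} (at each time $t$ at which some job is unfinished){\bf :}
\begin{enumerate}
\item Let $v(t)$ be the rate vector of the \emph{shadow schedule}, which applies the level rule to all jobs from time 0.
\item Let $q(t)$ be the largest $q\in\{1,2,4,\ldots\}$ such that at least $q$ jobs with index at least $q$ are unfinished.
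\item Call job $j$ \emph{parked} if $j\le q(t)/R$, and \emph{express} if $j\ge q(t)$.
\item Set $r_j=0$ if job $j$ is parked or finished, and $r_j=v_j(t)$ otherwise.
\item For each unfinished express job in turn, raise $r_j$ as far as admissibility allows. Process the jobs at the rates $r$.
\end{enumerate}

The function $q(t)$ is nonincreasing. We call the interval in which $q(t)=q$ \emph{stage $q$}. In this stage fewer than $2q$ jobs with index at least $2q$ are unfinished, so
\begin{equation}\label{eq:count}
N(t)<4q(t).
\end{equation}

\begin{claim}\label{clm:rates}
The total rate of Algorithm 1 is at least $W_{q(t)}(t)$. The total rate of the express jobs is at least the total shadow rate of the parked jobs.
\end{claim}

\begin{proof}
Let $X$ be the set of unfinished express jobs and $P$ the set of parked jobs, so that $|X|\ge q(t)\ge|P|$. After Step 5 every job of $X$ lies in a tight set. By (P2) there is a tight set $T\supseteq X$. This proves the first statement. Let $T'=T\setminus(X\cup P)$. Then $r(T\setminus X)\le v(T')$ and $|T|\ge|T'\cup P|$. Since $v$ is admissible,
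\[
r(X)\ge W_{|T|}(t)-v(T')\ge v(T'\cup P)-v(T')=v(P).\qedhere
\]
\end{proof}

Let $y_j(t)$ and $V_j(t)$ be the work done on job $j$ by time $t$ in Algorithm 1 and in the shadow schedule. Let the \emph{debt} $D_j(t)$ be the part of $V_j(t)$ done while $j$ was parked. By Steps 4 and 5,
\begin{equation}\label{eq:debt}
y_j(t)\ge V_j(t)-D_j(t),
\end{equation}
with equality if $j$ has not been express before $t$.

A job $j\ge q$ incurs debt only while $q(t)\ge Rq$, and then every express job has index at least $Rq$. By Claim~\ref{clm:rates}, for all $t$,
\begin{equation}\label{eq:debtsum}
\sum_{j\ge q}D_j(t)\le\sum_{j\ge Rq}p_j\le m\,C^*_{\ceiling{Rq}}.
\end{equation}
The last inequality holds because $S^*$ finishes all these jobs by time $C^*_{\ceiling{Rq}}$.

Define the \emph{overtime} of stage $q$ as the part of the stage in which $N^*(t)\le q/R$. Outside overtime, \eqref{eq:count} gives $N(t)<4RN^*(t)$. The next lemma shows that little work is done in overtime.

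\begin{lemma}\label{lem:overtime}
If $q\ge m$, stage $q$ has no overtime. If $q<m$, the work $O_q$ done in its overtime satisfies
\[
O_q\le\frac qR\,C_q^*+m\,C^*_{\ceiling{Rq}}.
\]
\end{lemma}

\begin{proof}
Suppose that the overtime is a nonempty interval $[a,b)$, and let $k=\floor{q/R}<q$. Let $Y(t)$ and $Y^*(t)$ be the total work done by time $t$ in Algorithm 1 and in $S^*$. Put $t'=C_q^*$ if $q<m$, and $t'=0$ otherwise. Since $N^*(a)\le k$, we have $t'\le a$ and $Y^*(a)\ge\sum_{j>k}p_j$.

By Lemma~\ref{lem:level}, $\sum_jV_j(t')\ge Y^*(t')$. So \eqref{eq:debt} gives $Y(t')\ge Y^*(t')-\sum_jD_j(t')$. During $[t',a)$, the total rate of $S^*$ is at most $W_q(t)$, because either $N^*(t)<q$ or $q\ge m$. The total rate of Algorithm 1 is at least $W_q(t)$ by Claim~\ref{clm:rates}. Hence
\[
Y(a)\ge\sum_{j>k}p_j-\sum_jD_j(t').
\]
Before time $b$, the jobs $j\le k$ are always parked, and the jobs with $k<j<q$ are never express. By the equality case of \eqref{eq:debt},
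\[
Y(b)\le\sum_{j>k}p_j-\sum_{k<j<q}D_j(t').
\]
The debts of the jobs with $k<j<q$ cancel when we subtract, and we get
\[
O_q=Y(b)-Y(a)\le\sum_{j\le k}D_j(t')+\sum_{j\ge q}D_j(t').
\]
If $q\ge m$, the right side is 0. This is impossible, because the algorithm works at rate at least $e_0$. If $q<m$, the first sum is at most $kt'$, and the second is bounded by \eqref{eq:debtsum}.
\end{proof}

\begin{theorem}\label{thm:ub1}
There is a deterministic algorithm without notice whose competitive ratio is at most $\min\{17\sqrt{m/e_0},\ 17\sqrt B+4/e_0\}$.
\end{theorem}

\begin{proof}
Below, $q$ ranges over powers of two. The function $u\mapsto C^*_{\ceiling u}$ is nonincreasing on $(0,\infty)$ and has integral $F^*$. For $\gamma\ge1$ the intervals $(\gamma q/2,\gamma q]$ are disjoint, so $\sum_q\gamma q\,C^*_{\ceiling{\gamma q}}\le2F^*$. By Lemma~\ref{lem:overtime},
\begin{equation}\label{eq:sum}
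\sum_{q<m}q\,O_q\le\frac mR\sum_q\left(q\,C_q^*+Rq\,C^*_{\ceiling{Rq}}\right)\le\frac{4m}{R}F^*.
\end{equation}
The integral of $N(t)$ outside overtime is at most $4RF^*$. By Claim~\ref{clm:rates} and \eqref{eq:count}, each unit of work in stage $q$ adds at most $4q/(e_0\min\{q,m_1\})$ to the integral. With \eqref{eq:sum}, the cost of Algorithm 1 is at most
\[
\left(4R+\frac{16m}{e_0R}\right)F^*.
\]
This equals $16\sqrt{m/e_0}\,F^*$ for $R=2\sqrt{m/e_0}$.

Alternatively, the stages with $q<m_1$ contribute at most $(4/e_0)\sum_jp_j\le4F^*/e_0$ in total. The overtime of the other stages contributes at most $16BF^*/R$ by \eqref{eq:sum}. For $R=2\sqrt B$ the cost is thus at most $(16\sqrt B+4/e_0)F^*$.

We choose the value of $R$ with the better guarantee and apply Lemma~\ref{lem:fluid} with $\epsilon=1$.
\end{proof}

\paragraph{Time Complexity}
The rates change only when a sharing ratio changes, two shadow blocks merge, or a job finishes in one of the two schedules. There are $O(n+\tilde n)$ such events. In Step 5, the new value of $r_j$ is the minimum over $0\le h<n$ of $W_{h+1}(t)$ minus the sum of the $h$ largest other rates. So the fluid schedule is computed with polynomially many arithmetic operations. The number of hand-overs introduced by Lemma~\ref{lem:fluid} is finite, but we do not bound it by a polynomial.

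\medskip
Since $\Psi\le\sqrt B+\sqrt{\mu/e_0}$, Theorems~\ref{thm:lb1}, \ref{thm:lb2} and \ref{thm:ub1} give the following.

\begin{corollary}
For $m\ge2$, the best competitive ratio without notice, deterministic or randomized, is $O(\Psi)$ and $\Omega(\Psi/\log^3(2\mu))$. It is $\Theta(\sqrt B)$ if $m_1=O(1)$, if $e_0=\Omega(1)$, or if $m_1\le e_0m$. For fixed $\delta\in(0,1)$, it is $\Theta(\sqrt{m/e_0})$ if $m\le e_0^{-(1-\delta)}$, with constants depending on $\delta$.
\end{corollary}

\section{Scheduling with Advance Notice}

In this section we match the lower bound of Theorem~\ref{thm:lb1}. We scale time and work so that $p_1=1$. The sharing ratios on $[0,\lambda]$ are then known at time 0, and $|x^*(t)|\le N^*(t)$ for all $t$. Let
\[
R=\max\{1,\sqrt{B/\lambda}\},\qquad\theta=1/R,\qquad K=F^*/\lambda.
\]
The number $K$ is used only in the analysis. Note that $N^*(\lambda)\le K$.

\subsection{Planning the Announced Period}

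The best schedule for $[0,\lambda]$ depends on what happens afterwards. We show that, by spending a factor $O(R)$ more in this period, one can reach a state that is nearly as good as that of every competitor.

\begin{lemma}\label{lem:plan}
There is a fluid schedule on $[0,\lambda]$, depending only on $R$, the jobs and the ratios on $[0,\lambda]$, with the following properties. Its remaining times at time $\lambda$ are $x_1\ge\cdots\ge x_\nu>0=x_{\nu+1}=\cdots=x_n$ for some $\nu\ge0$, and for every $S^*$:
\begin{enumerate}
\item[(a)] $\int_0^\lambda N(t)\,dt\le(R+3)F^*$;
\item[(b)] $f_k(x)\le f_k(x^*(\lambda))+2\theta K$ for all $k$;
\item[(c)] if $\nu\ge m$, then $|x|\le|x^*(\lambda)|$;
\item[(d)] either $x_j\ge\theta$ for all $j\le\nu$, or else $\nu\le K$ and $\sum_{j\le\nu}(p_j-x_j)\le mp_\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
For deadlines $d\in[0,\lambda]^n$, let $Q(d)$ be the set of work vectors obtainable from admissible rates when job $j$ is processed only before $d_j$. By (P4), $Q(d)$ is the polymatroid with rank function
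\[
\varphi_d(J)=\int_0^\lambda W_{|\{j\in J:\,d_j>t\}|}(t)\,dt.
\]
Such descriptions are standard in preemptive scheduling; see \cite{fg86}.

A \emph{plan} $\pi$ consists of deadlines $\lambda\ge d_1\ge\cdots\ge d_n\ge0$ and a vector $y\in Q(d)$ such that $y\le p$, and $y_j=p_j$ whenever $d_j<\lambda$. Put $c(\pi)=\sum_jd_j$ and $x(\pi)=p-y$. Let $h(\pi)\le c(\pi)/\lambda$ be the number of deadlines equal to $\lambda$. The plans form a compact set, because $\varphi_d(J)$ is continuous in $d$. The schedule $S^*$ gives a plan with $d_j=\min\{C_j^*,\lambda\}$, for which $c(\pi)\le F^*$ and $x(\pi)=x^*(\lambda)$.

\smallskip\noindent{\bf Step 1: selecting plans.}
Let $\gamma(\pi)=\theta c(\pi)/\lambda$, and for $1\le k\le n$ let
\[
g(k)=\min_\pi\{f_k(x(\pi))+2\gamma(\pi)\}.
\]
Then $g$ is nondecreasing and $g(k)\le f_k(x^*(\lambda))+2\theta K$. Start with $k_1=n$. Given $k_i$, let $\pi_i$ attain $g(k_i)$, and let $k_{i+1}$ be the largest $k\ge1$ with $g(k)<g(k_i)-\gamma(\pi_i)$. If there is none, put $k_{i+1}=0$ and stop. By telescoping,
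\[
\sum_{i\ge1}\gamma(\pi_i)\le g(n)\le(1+2\theta)K,
\]
that is, $\sum_{i\ge1}c(\pi_i)\le(R+2)F^*$. For $k_{i+1}<k\le k_i$ we have
\begin{equation}\label{eq:serve}
f_k(x(\pi_i))+\theta h(\pi_i)\le g(k_i)-\gamma(\pi_i)\le g(k).
\end{equation}
We also select a plan $\pi_0$ that minimizes $c$, so that $c(\pi_0)\le F^*$ and $h(\pi_0)\le K$.

\smallskip\noindent{\bf Step 2: merging them.}
Let $d$ be the coordinatewise maximum of the deadlines of $\pi_0,\pi_1,\ldots$, and let $\bar h=\max_ih(\pi_i)$. Then $\sum_jd_j\le(R+3)F^*$, we have $d_j=\lambda$ for $j\le\bar h$, and $Q(d)$ contains the work vectors of all selected plans. Call $h\in\{0,\ldots,\bar h\}$ \emph{feasible} if $(0,\ldots,0,p_{h+1},\ldots,p_n)\in Q(d)$. This holds whenever $h\ge h(\pi_i)$ for some $i$.

Let $h$ be feasible, and fix $y_j=p_j$ for $j>h$. The vectors $(y_1,\ldots,y_h)$ that give $y\in Q(d)$ form a polymatroid with rank function
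\[
\psi(J)=\min_{T\subseteq\{h+1,\ldots,n\}}\{\varphi_d(J\cup T)-p(T)\},
\]
since partial minimization preserves submodularity and $\psi(\emptyset)=0$. The first $h$ deadlines equal $\lambda$, so $\psi(J)$ depends only on $|J|$. For $|J|\ge m$ it equals $\int_0^\lambda W_m(t)\,dt-\sum_{j>h}p_j$. Hence $\psi(J)=a_1+\cdots+a_{|J|}$, where $a_1\ge\cdots\ge a_h\ge0$ and $a_i=0$ for $i>m$.

Apply the level rule to jobs $1,\ldots,h$ for one time unit, on auxiliary machines with constant speeds $a_i$. Let $x^h$ be the vector of remaining times, extended by zeros. It is sorted, and $p-x^h\in Q(d)$. By Lemma~\ref{lem:level}, whose proof allows arbitrary speeds,
\begin{equation}\label{eq:least}
f_k(x^h)\le f_k(p-y)
\end{equation}
for every $k$ and every $y\in Q(d)$ with $y\le p$ and $y_j=p_j$ for $j>h$.

\smallskip\noindent{\bf Step 3: removing small remainders.}
Start with $h=\bar h$. Decrease $h$ by one as long as $h\ge1$, $x_h^h<\theta$, and $h-1$ is feasible. Let $\nu$ be the final value and let $x=x^\nu$. Our schedule is one that realizes $p-x\in Q(d)$.

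Each decrease raises $f_k(x^h)$ by at most $\theta$. To see this, let $y=p-x^h$, and let $\hat y$ be $y$ with its $h$-th entry raised to $p_h$. Since $h-1$ is feasible, (P3) extends $(0,\ldots,0,p_h,\ldots,p_n)$ to a vector $y'\in Q(d)$ with $y'\le\hat y$ and $|y'|\ge|y|$. In passing from $y$ to $y'$, the jobs $j<h$ lose at most $x_h^h<\theta$ units of work in total. Now apply \eqref{eq:least} to $h-1$ and $y'$.

It follows that $f_k(x)\le f_k(x(\pi_i))+\theta h(\pi_i)$ for all $i$ and $k$. Indeed, if $\nu\ge h(\pi_i)$, we apply \eqref{eq:least} to $\nu$. Otherwise we apply it to $h(\pi_i)$, after which there are at most $h(\pi_i)$ decreases. With \eqref{eq:serve}, this proves (b).

If $\nu=0$ or $x_\nu\ge\theta$, the first alternative of (d) holds. Otherwise $\nu-1$ is not feasible, so $\nu\le h(\pi_0)\le K$ and $a_1<p_\nu$. The first $\nu$ jobs are then all unfinished and have received at most $ma_1$ units of work. This proves (d), and it shows that exactly $\nu$ jobs are unfinished in either case. If $\nu\ge m$, the level rule has therefore used $a_1+\cdots+a_m$ units of work, so our schedule uses the entire capacity of $[0,\lambda]$. This proves (c). Finally, the integral in (a) is at most $\sum_jd_j$.
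\end{proof}

\subsection{Online Algorithm}

After time $\lambda$ we apply the level rule to all but the last $\theta$ units of each job. As long as these units are kept intact, a bound on the remaining work also bounds the number of unfinished jobs.

\medskip
\noindent{\bf Algorithm 2}

\smallskip
\noindent{\bf Input:} The jobs, the ratios on $[0,\lambda]$, and the later ratios as they occur.

\noindent{\bf Output:} A fluid schedule.

\noindent{\bf Steps:}
\begin{enumerate}
\item Follow the schedule of Lemma~\ref{lem:plan} until time $\lambda$.
\item While at least $m$ unfinished jobs have remaining time less than $\theta$, process the $m$ unfinished jobs of largest index, with larger indices on faster machines.
\item Add dummy work to each unfinished job whose remaining time is less than $\theta$, raising it to $\theta$. Call the last $\theta$ units of each unfinished job its \emph{tail}, and the rest its \emph{head}.
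\item Apply the level rule to the heads, so that $h$ unfinished heads use the $\min\{h,m\}$ fastest machines. Give the other machines, from fast to slow, to the unfinished jobs whose heads are done, in decreasing order of index.
\end{enumerate}

We count a job as unfinished until its dummy work is done, which can only overestimate the cost. After time $\lambda$ the remaining times stay sorted. So the unfinished jobs are $1,\ldots,N(t)$, and they use the $\min\{N(t),m\}$ fastest machines. We need two more facts.

\begin{enumerate}
\item[] {\bf Fact 3:} Step 2 does at most $\theta K$ units of work, and Step 3 adds at most $\theta\min\{m,K\}$ units.
\item[] {\bf Fact 4:} Let $t$ be a time in Step 4, and let $\kappa\ge0$ be an integer. Up to time $t$, the tail of a job $j\le N(t)-\kappa$ has never run on one of the $\kappa$ machines that were fastest at that moment.
\end{enumerate}
Fact 3 follows from Lemma~\ref{lem:plan}(d) and the stopping condition of Step 2. Fact 4 holds because the $\kappa$ jobs $j+1,\ldots,j+\kappa$ were unfinished and had priority over this tail.

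\begin{claim}\label{clm:count}
For $t\ge\lambda$, we have $N(t)\le RN^*(t)+\min\{2m,3K\}$.
\end{claim}

\begin{proof}
For the bound with $2m$, assume that $N(t)>2m$. All machines have been busy since time $\lambda$. By Lemma~\ref{lem:plan}(c), the remaining work at time $t$ is at most $|x^*(t)|$ plus the dummy work added so far.

If $t$ belongs to Step 2, the first $N(t)-m$ jobs have not been processed since time $\lambda$. By Lemma~\ref{lem:plan}(d),
\[
\sum_{j\le N(t)-2m}p_j\le\sum_{j\le N(t)-m}p_j-mp_\nu\le|x^*(t)|\le\sum_{j\le N^*(t)}p_j,
\]
so $N(t)\le N^*(t)+2m$. If $t$ belongs to Step 4, then at least $N(t)-m$ tails are intact by Fact 4. Hence $\theta(N(t)-m)\le N^*(t)+\theta m$, as required.

For the bound with $3K$, assume that $N(t)>K$. Then $\nu>K$, and by Lemma~\ref{lem:plan}(d), Step 4 starts at time $\lambda$ without dummy work. Let $\kappa=N^*(\lambda)\le K$. During $[\lambda,t)$ the $\min\{\kappa,m\}$ fastest machines are busy, so they do at least as much work as $S^*$. By Fact 4,
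\[
|x^*(\lambda)|-|x^*(t)|\le|x|-\theta(N(t)-\kappa).
\]
Lemma~\ref{lem:plan}(b) with $k=n$ now gives $\theta(N(t)-\kappa)\le N^*(t)+2\theta K$.
\end{proof}

\begin{theorem}\label{thm:ub2}
For $\lambda\ge1$, there is a deterministic algorithm with notice $\lambda$ whose competitive ratio is at most $25\max\{1,\sqrt{B/\lambda}\}$. Hence, for $m\ge2$ and with no limit on running time, the best competitive ratio with notice $\lambda$, deterministic or randomized, is $\Theta(1+\sqrt{B/\lambda})$.
\end{theorem}

\begin{proof}
Let $\tau$ be the first time at or after $\lambda$ with $N^*(\tau)\le\theta K$. By Claim~\ref{clm:count}, we have $N(t)\le4RN^*(t)$ on $[\lambda,\tau)$, and $N(\tau)\le4K$.

We show that Algorithm 2 does at most $8\theta K$ units of work after $\tau$, dummy work included. Let $\lambda'$ be the time at which Step 4 starts. If $\tau<\lambda'$, all machines have been busy since time $\lambda$. By Lemma~\ref{lem:plan}(c) and Fact 3, the work after $\tau$ is at most $|x^*(\tau)|+\theta K\le2\theta K$.

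Now let $\tau\ge\lambda'$, and let $z(t)$ be the vector of remaining heads. Step 2 uses all machines, so by Fact 3, $S^*$ does at most $\theta K$ units of work during $[\lambda,\lambda')$. By Lemma~\ref{lem:plan}(b), for all $k$,
\[
f_k(z(\lambda'))\le f_k(x)\le f_k(x^*(\lambda'))+3\theta K.
\]
Lemma~\ref{lem:level} gives $|z(\tau)|\le|x^*(\tau)|+3\theta K\le4\theta K$. The tails add at most $\theta N(\tau)\le4\theta K$, which proves the bound.

After time $\lambda$ the algorithm works at rate at least $e_0\min\{N(t),m_1\}\ge\min\{N(t),m\}/B$. Since $B\theta\le R\lambda$, it follows that
\[
\int_\tau^\infty\min\{N(t),m\}\,dt\le8B\theta K\le8RF^*.
\]
Claim~\ref{clm:count} also gives $N(t)\le RN^*(t)+2\min\{N(t),m\}$ for $t\ge\tau$. Together with Lemma~\ref{lem:plan}(a), we obtain
\[
\int_0^\infty N(t)\,dt\le(R+3)F^*+4RF^*+16RF^*\le24RF^*.
\]
Lemma~\ref{lem:fluid} with $\epsilon=1$ gives the first statement. The second follows from Theorem~\ref{thm:lb1}.
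\end{proof}

\section{Conclusions}

We measured the value of knowing the routine jobs in advance, for the total completion time on $m\ge2$ machines with free hand-overs. Without notice and with one reliable machine, the best competitive ratio is $\Theta(\sqrt{m/e_0})$. With notice $\lambda\ge1$ and any number of reliable machines, it is $\Theta(1+\sqrt{m/(m_1e_0\lambda)})$.

Several questions remain. Without notice, when $m_1$ is large and $e_0$ is small, our bounds may differ by a factor $O(\log^3(2\min\{m,1/e_0\}))$. Lemma~\ref{lem:plan} minimizes over all plans, and we do not know whether the ratio of Theorem~\ref{thm:ub2} can be reached in polynomial time. It would also be interesting to limit the number of hand-overs or charge for them, and to extend the results to weighted completion times.

\end{document}
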